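\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\lr}{\leq_{\mathrm{LR}}}

\begin{document}

\title{Posterior inconsistency and optimal borrowing for likelihood ratio ordered distributions with unbalanced samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose we have $n$ observations from $F$ and $m$ from $G$, and the density ratio $f/g$ is non-increasing. A large sample from $F$ ought to help in estimating $G$. We show that, under priors built from the mixture representation of Jauch, Barrientos, Pe\~na and Matteson, it can destroy consistency instead. For every design with $m/n\to0$, the posterior is inconsistent for some prior and truth that meet all the other conditions of their consistency theorem. With their recommended base measures, there are truths, continuous except at one point, at which it is inconsistent along a subsequence whenever $m=o(n^{2/3})$. We then take a Dirichlet process prior on the truncation point, with smooth positive densities on an interval and a compact model for $g$, and determine where the posterior concentrates. If the model is log-convex and the true $g$ is not minimal among the densities compatible with $F$, then under a nondegeneracy condition the posterior of $g$ is consistent if and only if $m/(n\log^2n)^{1/3}\to\infty$. Finally, we give a remedy for density ratios with a known bound. Random reweighting turns any prior with the Kullback--Leibler property into one that is consistent for all designs. One such prior attains the minimax Hellinger rate for each density, for all $n$ and $m$, adaptively over H\"older classes.
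\end{abstract}

\section{Introduction}

Two distribution functions $F$ and $G$ with densities $f$ and $g$ are likelihood ratio ordered, written $F\lr G$, when $r=f/g$ is non-increasing. Jauch et al.\ \cite{J} showed that, under a regularity condition, this holds exactly when $f$ is a mixture of $g$ and its truncations:
\begin{equation}\label{mix}
f(x)=\theta g(x)+(1-\theta)\,g(x)\int_{[x,\infty)}\frac{U(ds)}{G(s)}.
\end{equation}
Here $\theta\in[0,1]$ and $U$ is the law of the truncation point. They assigned independent priors to $g$, $U$ and $\theta$. Given independent samples $X_1,\ldots,X_n\sim F$ and $Y_1,\ldots,Y_m\sim G$, they proved that the posterior is consistent for a design in which $m/n$ has a positive finite limit.

There is good reason to look beyond that design. If $F$ arises from $G$ by monotone selection, then biased observations are often plentiful and unbiased ones scarce. This is also where the order constraint has most to offer. The large sample determines the fine structure common to $f$ and $g$, leaving only a monotone function to be learned from the small one. Does a Bayesian analysis borrow information in this way?

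This article shows that the standard constructions need not, and provides one that does. The difficulty is that $f=rg$ can be factored in many ways. The $X$ sample cannot distinguish between the factorizations, but the prior makes some of them cheaper to approximate than others. This preference grows with $n$ and can outweigh the $Y$ sample. There are three sets of results.

In Section \ref{s2} we consider the Dirichlet process mixture prior of \cite{J}. Its consistency theorem does not extend to any design with $m/n\to0$: a base measure depending on the design gives a counterexample. For the recommended base measures, we construct truths at which consistency fails along a subsequence whenever $m=o(n^{2/3})$. In both cases, discarding the $X$ sample would restore consistency for $G$.

In Section \ref{s3} we place a Dirichlet process directly on $U$ and let $\log g$ range over a compact subset of $C^1[0,1]$. This covers a version of the semiparametric selection model suggested at the end of \cite{J}. We find the leading term of the log marginal likelihood of $g$, including its constant. It gives the set on which the posterior concentrates and, for log-convex models, a sharp threshold for consistency. Here the failure occurs at ordinary smooth truths.

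In Section \ref{s4} we modify the prior on $g$ by a random sequence of monotone reweightings. For density ratios with a known bound, the Kullback--Leibler property then gives consistency for every design. For discrete priors we obtain a separate nonasymptotic bound for each density, and these bounds yield minimax rates.

Frequentist estimation under the order is studied in \cite{Yu,We}. We know of no earlier analysis of the posterior with unbalanced samples, and of no earlier posterior contraction rates in this problem. Monotone selection models go back at least to \cite{SW,LB}, and Lee \cite{Lee} proved weak consistency with a Dirichlet process prior on the weight function, which is a different prior from ours. Our negative results belong to the tradition of \cite{Fr,DF}; see \cite{Li} for a recent example. They differ in that the model is dominated and the failure is caused by the design. Florens and Simoni \cite{FS} observed that a nonparametric prior can identify a parameter which the likelihood does not. Section \ref{s3} finds which value is selected at a fixed truth, and how much data is needed to overturn it. Rates with the two-term form of Section \ref{s4} are familiar from frequentist transfer learning \cite{RCS,CP}, and \cite{HM} estimates a smooth ratio of irregular densities. All proofs are in the supplementary material.

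\section{Priors from Dirichlet process mixtures}\label{s2}

\subsection{Overview}

We write $(f_0,g_0)$ for the true densities, $r_0=f_0/g_0$, $\Pi$ for the prior and $\Pi_{n,m}$ for the posterior. Limits of posterior probabilities are in probability. The posterior is \emph{consistent} if
\[
\Pi_{n,m}(\|F-F_0\|_\infty+\|G-G_0\|_\infty>\eta)\to0\quad\text{for all }\eta>0.
\]
As $F_0$ and $G_0$ are continuous, this is consistency in the weak topology. Let $\KL(p,q)=\int p\log(p/q)$ and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The normal density is $\phi_{\mu,\sigma^2}$, with $\phi=\phi_{0,1}$ and distribution function $\Phi$.

In \cite{J}, $g$ and the density $u$ of $U$ are the mixtures $\int\phi_{\mu,\sigma^2}\,dP_1$ and $\int\phi_{\mu,\sigma^2}\,dP_2$, where $P_i\sim\mathrm{DP}(P_{i,0},\alpha_i)$. Conditions A1--A3 of that paper require $P_1$, $P_2$ and $\theta$ to be independent, and $P_{1,0}$, $P_{2,0}$ and the prior of $\theta$ to have full support. An atom at $\theta=1$ gives a test of $F=G$.

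Conditions B1--B3 require $r_0$ to be non-increasing, nonconstant, bounded and locally absolutely continuous, and require $g_0$ and the true mixing density $u_0$ to be continuous, positive and bounded. Conditions B4--B6 concern integrability. They hold if $g_0$ and $u_0$ are $O(\phi)$ and their logarithms are $O(1+x^2)$.

All the truths in this section are covered by the following proposition, so none of the failures is due to a lack of prior support.

\begin{proposition}\label{pKL}
Assume A1--A3. Suppose $r_0$ is non-increasing and locally absolutely continuous, and $r_0$ and $g_0/\phi$ are bounded away from zero and infinity. Then $\Pi\{\KL(f_0,f)+\KL(g_0,g)<\epsilon\}>0$ for all $\epsilon>0$. Hence the posterior is consistent when $m\asymp n\to\infty$, and the posterior of $G$ based on the $Y$ sample alone is consistent as $m\to\infty$.
\end{proposition}

\subsection{Inconsistency}

\begin{theorem}[Any unbalanced design]\label{tAny}
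There is a pair $(f_0,g_0)$ satisfying B1--B6, and an $\eta>0$, with the following property. Take any sequence $m=m_n$ with $m/n\to0$ and any prior satisfying A1--A3. Then $P_{1,0}$ can be replaced by another base measure with full support so that
\[
\Pi_{n,m}(\|G-G_0\|_\infty\le\eta)\to0.
\]
The same conclusion holds at the pair $(f_0,f_0)$, where also $\Pi_{n,m}(\theta=1)\to0$.
\end{theorem}

The base measure in Theorem \ref{tAny} is a fixed one, but it is tailored to the sequence $m_n$ and has a very light tail at $\sigma=0$. The next result concerns the base measures recommended for practice.

\begin{theorem}[The default prior]\label{tNIG}
Assume A1. Let $P_{1,0}$ and $P_{2,0}$ be normal inverse-gamma distributions, and let $\theta$ have a beta distribution, possibly mixed with an atom at one. There are a density $f_0$, continuous except at the origin and with $\phi/3\le f_0\le4\phi$, and an infinite set $\mathcal N$ of integers, with the following property.

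Let $g_0$ be any density for which $r_0$ is non-increasing, locally absolutely continuous, and bounded away from zero and infinity. Then, for some $\eta>0$,
\[
\Pi_{n,m}(\|G-G_0\|_\infty\le\eta)\to0\quad\text{as }n\to\infty\text{ in }\mathcal N\text{ with }m=o(n^{2/3}).
\]
If $g_0=f_0$, then also $\Pi_{n,m}(\theta=1)\to0$.
\end{theorem}

Thus the test can reject a true null hypothesis with probability tending to one while both sample sizes grow. The reason is that a sharp drop in $f$, of width $h$, can be produced by a single component of $u$ at a log prior cost of order $h^{-2}$. Reproducing the same drop accurately with $g$ costs an arbitrarily large multiple of this. At $h\asymp n^{-1/3}$ the $X$ sample resolves the drop, and the posterior attributes it to $r$ whatever the $Y$ sample says. We do not know whether the exponent $2/3$ is the largest possible.

\section{A sharp threshold}\label{s3}

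\subsection{Overview}

The truths in Section \ref{s2} are specially constructed. If the Dirichlet process is placed on the mixing distribution itself, as is usual for mixtures over extreme points \cite{Ho}, no such construction is needed. We work on $[0,1]$ and define
\[
s_g=\{\log(g/f_0)\}',\qquad J(g)=\int_0^1|s_g|^{2/3}f_0^{1/3},\qquad m_n^*=\Big(\frac{n\log^2n}{32}\Big)^{1/3}.
\]
Densities are given the topology of $C^1$ convergence of their logarithms. We assume:
\begin{enumerate}
\item[C1.] $\log f_0\in C^1[0,1]$, the prior of $g$ has compact support $\mathcal G$, $g_0\in\mathcal G$, and $F_0\lr G_0$.
\item[C2.] Independently of $g$, the measure $\theta\delta_1+(1-\theta)U$ is a Dirichlet process with parameter measure $\alpha(s)\,ds+\alpha_0\delta_1$. Here $\alpha_0>0$, and $\alpha(\cdot)$ is bounded away from zero and infinity.
\item[C3.] The set $\mathcal I=\{g\in\mathcal G:s_g\ge0\}$ is the closure of $\mathcal I^\circ=\{g\in\mathcal G:\min s_g>0\}$.
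\end{enumerate}
Condition C1 allows smooth compact parametric families, and closed H\"older balls of exponent greater than one. Under C2, $\theta$ has a beta distribution and $U$ is an independent Dirichlet process.

The set $\mathcal I$ is the \emph{identified set}: it consists of the densities in the model that are compatible with $F_0$. We call $\mathcal G$ \emph{log-convex} if it contains the density proportional to $g_1^{1-t}g_2^t$ whenever $g_1,g_2\in\mathcal G$ and $t\in[0,1]$. In that case C3 holds as soon as $\mathcal I^\circ$ is nonempty.

\subsection{The limit of the posterior}

The evidence of the $X$ sample about $g$ is the marginal likelihood
\[
M_n(g)=\int\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)}\,\Pi(d\theta,dU).
\]
Every $g\in\mathcal I$ fits $F_0$ perfectly, yet $M_n$ is far from flat on $\mathcal I$.

\begin{theorem}\label{tSharp}
Assume C1--C3 and let $n\to\infty$. Uniformly on compact subsets of $\mathcal I^\circ$,
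\[
\log M_n(g)=-m_n^*\{J(g)+o_p(1)\}.
\]
If $m/m_n^*\to\rho\in[0,\infty)$, where $m=0$ is allowed, then the posterior probability of every neighborhood of
\[
\operatorname*{arg\,min}_{g\in\mathcal I}\ \{\rho\,\KL(g_0,g)+J(g)\}
\]
tends to one. If $m/m_n^*\to\infty$, the same holds for every neighborhood of $g_0$.
\end{theorem}

The set of minimizers does not depend on the parameter of the Dirichlet process. It depends on the prior of $g$ only through its support.

\begin{corollary}\label{cSharp}
Assume C1--C3 and let $\mathcal G$ be log-convex.
\begin{enumerate}
\item[(i)] Suppose $\mathcal I$ contains some $g_1\ne g_0$ with $G_1\lr G_0$. Then the posterior of $G$ is consistent if and only if $m/m_n^*\to\infty$.
\item[(ii)] When $\rho=0$, every minimizer is an extreme point of the log-convex set $\mathcal I$ and is minimal in $\mathcal I$ for the likelihood ratio order. If $f_0\in\mathcal G$, the only minimizer is $f_0$.
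\end{enumerate}
\end{corollary}

\begin{example}
Let $g_\vartheta(x)\propto e^{\vartheta x}$, where the prior of $\vartheta$ has support $[-2,2]$. Let $f_0$ be uniform and let the true value be $\vartheta=1$. Then $\mathcal I$ corresponds to $[0,2]$, and $J(g_\vartheta)=\vartheta^{2/3}$ there. The Kullback--Leibler term is Lipschitz in $\vartheta$, so for all sufficiently small $\rho$ the unique minimizer is $\vartheta=0$. The posterior of $G$ then converges to the biased distribution $F_0$, although the number of unbiased observations may tend to infinity.
\end{example}

\section{Priors that are stable under reweighting}\label{s4}

\subsection{Overview}

In both failures, precise knowledge of $f$ leaves almost no conditional prior probability near the true ratio. We now construct priors for which this cannot happen.

For a density $p$ and a bounded positive function $t$, write $p[t]=pt/\int pt$. If $w$ is non-increasing, then $p[w]$ is a mixture of truncations of $p$ from above, and $p[1/w]$ is a mixture of truncations from below. These are the two symmetric representations in \cite{J}, and we use both.

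\subsection{The prior}

Fix $B>1$ and a countable set $\mathcal W$ of non-increasing functions $w:\R\to[1,B]$. Give them lengths $L(w)$ with $\sum_we^{-L(w)}\le1/4$. A \emph{word} is a finite, possibly empty, sequence $t=(w_1^{\pm1},\ldots,w_l^{\pm1})$. It has length $L(t)=\sum_iL(w_i)$, and acts on densities through the product of its letters. Given any prior $\pi_0$ on densities, draw independently
\[
p\sim\pi_0,\qquad \pr(t)\propto e^{-2L(t)},\qquad \pr(w)\propto e^{-4L(w)},
\]
and set $g=p[t]$ and $f=g[w]$. We call the result a \emph{stable prior}. It satisfies $F\lr G$, and $g$ is independent of the selection function $w$. The new ingredient is the word $t$, whose purpose is the following property.

\begin{proposition}\label{pStable}
Under a stable prior, there is a constant $C$ such that, almost surely,
\[
e^{-6L(w)}\le\Pi(w\mid f)\le Ce^{-2L(w)},\qquad w\in\mathcal W.
\]
The same bounds hold for $\Pi(w\mid g)$.
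\end{proposition}

In particular, no amount of data from one group alone can reduce the posterior probability of $w$ below $e^{-6L(w)}$.

\subsection{Posterior consistency and rates}

For the rest of this section we assume that
\begin{equation}\label{bdd}
f_0=r_0g_0,\qquad r_0\text{ is non-increasing},\qquad\sup r_0\le B\inf r_0.
\end{equation}
Let $N=\max(n,m)$. We measure the difficulty of learning the ratio from $k$ observations by
\[
\delta_k^2=\min_{w\in\mathcal W}\Big\{H^2(f_0,g_0[w])+\frac{L(w)}k\Big\}.
\]
If $\mathcal W$ contains all non-increasing step functions with rational jump points and rational values in $[1,B]$, then $\delta_k\to0$ for every pair satisfying \eqref{bdd}.

\begin{theorem}[Consistency for every design]\label{tCons}
Assume \eqref{bdd} and $\delta_k\to0$. Suppose that $f_0$ or $g_0$ belongs to the Kullback--Leibler support of $\pi_0$. Then the posterior under the stable prior is consistent as $\min(n,m)\to\infty$.
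\end{theorem}

With a Dirichlet process mixture as $\pi_0$ and $B$ large enough, this repairs each counterexample in Section \ref{s2}.

For rates, the standard theory \cite{GGV} controls $nH^2(f,f_0)+mH^2(g,g_0)$. When $n\gg m$, the resulting bound for $g$ gets worse as $n$ grows. The next theorem treats the two densities separately.

\begin{theorem}[A rate for each density]\label{tRate}
Let $\pi_0$ be discrete with $\sum_p\pi_0(p)^{1/2}<\infty$, and put
\[
\epsilon_N^2=\min_{p_0\in\{f_0,g_0\}}\ \inf_p\Big\{\KL(p_0,p)+\frac{\log\{1/\pi_0(p)\}}N\Big\}.
\]
For every $\eta>0$ there is an $M$, depending only on $\eta$, $B$ and the stable prior, such that
\[
E\,\Pi_{n,m}\big\{H(f,f_0)>M(\epsilon_N+\delta_n)\ \text{ or }\ H(g,g_0)>M(\epsilon_N+\delta_m)\big\}\le\eta
\]
for all $n,m\ge1$ and all pairs satisfying \eqref{bdd}.
\end{theorem}

So the shape shared by the densities is learned at the larger sample size, using whichever density is simpler. The quantities $\epsilon_N$ and $\delta_k$ are indices of resolvability in the sense of \cite{BC}, and the square root condition comes from \cite{BC,Wa}.

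For $\beta>0$, $\gamma\ge1$ and $R>0$, let $\mathcal F(\beta,\gamma,R)$ be the set of pairs of densities on $[0,1]$ that satisfy \eqref{bdd} and the following conditions. At least one of $\log f_0$ and $\log g_0$ has $C^\beta$ norm at most $R$. If $\gamma>1$, then $\log r_0$ has $C^\gamma$ norm at most $R$. If $\gamma=1$, no smoothness is required of $r_0$.

\begin{corollary}\label{cRate}
There is a stable prior, depending only on $B$, whose posterior contracts uniformly over each $\mathcal F(\beta,\gamma,R)$ at the Hellinger rates
\[
N^{-\beta/(2\beta+1)}+n^{-\gamma/(2\gamma+1)}\ \text{ for }f,\qquad
N^{-\beta/(2\beta+1)}+m^{-\gamma/(2\gamma+1)}\ \text{ for }g.
\]
These rates are minimax, up to constants that do not depend on $n$ and $m$.
\end{corollary}

\begin{example}
Suppose both log densities have smoothness $\beta=1/2$. Without the order constraint, the best rate for $g$ is $m^{-1/4}$ whatever $n$ may be. With it, the stable prior achieves $m^{-1/3}+N^{-1/4}$. As $m\to\infty$, this is of smaller order exactly when $m/n\to0$, which is the regime of Theorem \ref{tAny}.
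\end{example}

\section{Connections to other statistical problems}

In regular finite-dimensional models with partial identification, the posterior stays spread over the identified set \cite{Po,MS}. This is a common argument for Bayesian sensitivity analysis. Theorem \ref{tSharp} with $m=0$ shows that a Dirichlet process prior on the selection mechanism can remove that spread and favor the smallest correction for bias.

A common response to harmful feedback between data sources is to cut it, at the price of no longer using a posterior distribution \cite{Pl}. Stability controls the feedback through the prior. The proof of Theorem \ref{tRate} does not use monotonicity, so it applies on any sample space to two densities whose ratio has a known bound.

Our positive results need the bound $B$, and the prior of Corollary \ref{cRate} is built from nets and is not designed for computation. Unbounded ratios and efficient samplers for stable priors remain open problems.

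\clearpage
\begin{center}{\Large\bf Supplementary material}\end{center}

\section*{Preliminaries}

Constants $c,C>0$ may change from line to line. Let $\mathcal L$ be the likelihood ratio of both samples relative to the truth, let $D=\int\mathcal L\,d\Pi$, and let $F_n$ be the empirical distribution of the $X$ sample. We use three standard facts. The first two make up the argument of Schwartz \cite{Sc}.

\begin{enumerate}
\item[P1.] Suppose $\pr(D\ge e^{-t_n})\to1$, $\pr(\Omega_n)\to1$ and $\int_{E_n}\pr_{f,g}(\Omega_n)\,d\Pi=o(e^{-t_n})$. Then $\Pi_{n,m}(E_n)\to0$, by Fubini's theorem and Markov's inequality. For $\Omega_n=\{\|F_n-F_0\|_\infty\le\kappa/2\}$, the Dvoretzky--Kiefer--Wolfowitz inequality gives $\pr_{f,g}(\Omega_n)\le2e^{-n\kappa^2/2}$ whenever $\|F-F_0\|_\infty>\kappa$.
\item[P2.] If $n\KL(f_0,f)+m\KL(g_0,g)\le t$ on a set $A$, then $\pr\{D<\Pi(A)e^{-x}\}\le(t+1)/x$. This follows from Jensen's and Markov's inequalities, because $E(\log\mathcal L)_+\le1$.
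\item[P3.] For a Dirichlet process with precision $\alpha$, let $K$ be the number of stick-breaking atoms needed to leave residual mass at most $\kappa$. Then $K-1$ is Poisson with mean $\alpha\log(1/\kappa)$, so $\pr(K>k)\le\{\alpha\log(1/\kappa)\}^k/k!$.
\end{enumerate}

Write $T(g,u,\theta)$ for the density \eqref{mix}. We use two lemmas from the proof of Theorem 3.1 in \cite{J}. The \emph{continuity lemma} says that $T$ is continuous for the $L_1$ metrics when $g$ is positive. The \emph{support lemma} says that a Dirichlet process location-scale mixture of normals, with a base measure of full support, charges every $L_1$ ball around every density.

\begin{lemma}\label{lLow}
Let $g^*$ be a finite normal mixture, $\theta^*\in(0,1)$, and $u^*$ a density with $\int u^*/G^{*2}\le A$. Put $f^*=T(g^*,u^*,\theta^*)$. Suppose the leading weights and atoms of $P_1$ are within $\delta$ of those of $g^*$, $|\theta-\theta^*|\le\delta$, and $\|u-u^*\|_1\le\delta^2$. If $\delta\le c$, then for all $x$,
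\[
g(x)\ge g^*(x)e^{-C\delta(1+x^2)},\qquad f(x)\ge f^*(x)e^{-C\delta(1+x^2)}.
\]
The constants depend only on $g^*$, $\theta^*$ and $A$.
\end{lemma}

\begin{proof}
The first bound holds component by component. It gives $\|g-g^*\|_1\le C\delta$, so $G\le G^*+C\delta$ and
\[
\frac uG\ge\frac{u^*}{G^*}-\frac{(u^*-u)_+}{G^*}-C\delta\frac{u^*}{G^{*2}}.
\]
By the Cauchy--Schwarz inequality, $\int(u^*-u)_+/G^*\le\delta A^{1/2}$ and $\int u^*/G^*\le A^{1/2}$. Hence $f/g\ge f^*/g^*-C\delta$. Since $f^*/g^*\ge\theta^*$, the second bound follows.
\end{proof}

\section*{Proof of Proposition \ref{pKL}}

By Theorem 2.3 of \cite{J}, $f_0=T(g_0,u_0,\theta_0)$ with $\theta_0=\inf r_0>0$. Write $g_0=c_0\phi+(1-c_0)g_1$, where $c_0\in(0,1)$ and $g_1$ is a density. Also write $P_1=V\delta_\xi+(1-V)P'$, where $P'$ is an independent copy of $P_1$.

Consider the event that $V$, $\xi$ and $\theta$ are within $\delta$ of $c_0$, $(0,1)$ and $\theta_0$, and that $\int\phi_{\mu,\sigma^2}\,dP'$ and $u$ are within $\delta$ of $g_1$ and $u_0$ in $L_1$. It has positive probability by the support lemma. On this event, $(f,g)\to(f_0,g_0)$ in $L_1$ uniformly as $\delta\to0$, by the continuity lemma. Moreover $f\ge\theta g\ge ce^{-x^2}$ for all small $\delta$. Thus $\log(f_0/f)$ and $\log(g_0/g)$ are at most $C(1+x^2)$, and both divergences tend to zero by dominated convergence. The consistency statements follow from P1 and P2, applied to each sample. \qed

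\section*{Proof of Theorem \ref{tAny}}

Let $Q$ be the Cantor distribution function on $[0,1]$, and put $f_0=r_1\phi$ with $r_1\propto2-Q$. Let $g_0(x)\propto f_0(x)/\{2+\Phi(-x)\}$. Then $u_0\propto G_0\phi$, and B1--B6 hold. The argument below uses only $g_0\le C\phi$ and $\sup r_0/\inf r_0\le3/2$, so it also covers $g_0=f_0$.

\subsection*{A smooth $g$ cannot be close to the truth}

Choose $\eta\in(0,1)$ so small that $\|G-G_0\|_\infty\le\eta$ implies
\begin{equation}\label{eta}
G[-1,0]\ge\tfrac12G_0[-1,0],\qquad\frac{G[1,2]}{F_0[1,2]}\le\frac74\,\frac{G[-1,0]}{F_0[-1,0]}.
\end{equation}
Let $\mathcal M_h$ be the set of normal mixtures of mass at most one with all $\sigma\ge h$. We claim that for each $h>0$ there is a $\kappa(h)\in(0,\eta)$ such that no pair $F\lr G$ satisfies
\begin{equation}\label{three}
\|F-F_0\|_\infty\le\kappa(h),\qquad\inf_{q\in\mathcal M_h}\|g-q\|_1\le\kappa(h),\qquad\|G-G_0\|_\infty\le\eta.
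\end{equation}

Otherwise, take a sequence of such pairs with $\kappa\to0$. The set $\mathcal M_h$ is uniformly bounded and uniformly Lipschitz. So along a subsequence the densities $g$ converge in $L_1[-1,2]$ to a Lipschitz function $\bar g$, whose integrals satisfy \eqref{eta}. The inequalities $F(I)G(I')\ge F(I')G(I)$, for intervals $I$ to the left of $I'$, pass to the limit. Hence $\bar g/f_0$ is non-decreasing on $[-1,2]$, and it is positive on $[0,2]$ by \eqref{eta}.

On $[0,1]$ we have $\log(\bar g/f_0)=\log(\bar g/\phi)-\log r_1$. The last term has derivative zero almost everywhere, so the Lipschitz function $\log(\bar g/\phi)$ is non-decreasing. Therefore $(\bar g/f_0)(1)\ge2(\bar g/f_0)(0)$, which contradicts \eqref{eta}.

\subsection*{The denominator}

Fix a probability measure $\nu$ with a positive density on $\{\sigma\ge1/2\}$, and consider any $P_{1,0}\ge\nu/2$. Given a small $\epsilon>0$, choose a Lipschitz non-increasing $r^*\ge e^{-\epsilon}r_1$ that is constant on each side of $[0,1]$ and has $\int r^*\phi=1$. Then $r^*\phi=T(\phi,u^*,\theta^*)$, with $u^*$ supported in $[0,1]$ and $\theta^*\in(0,1)$. By Lemma \ref{lLow} and the support lemma, the event
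\[
f\ge f_0e^{-2\epsilon(1+x^2)},\qquad g\ge\phi e^{-(1+x^2)}
\]
has prior probability at least some $c(\epsilon)>0$ that does not depend on the choice of $P_{1,0}$. Take $\epsilon_n\to0$ so slowly that $c(\epsilon_n)\ge e^{-n\epsilon_n}$ for large $n$. Then $\log D\ge-O_p(n\epsilon_n+m)$.

\subsection*{The base measure}

Let $h_1=1/2$, and let $h_n\downarrow0$ so slowly that $\kappa_n=\kappa(h_n)$ satisfies
\[
\kappa_n^2/(\epsilon_n+m/n+n^{-1/2})\to\infty.
\]
Give each nonempty layer $\{h_{j+1}\le\sigma<h_j\}$ a positive density of total mass $e^{-j}/2$, and distribute the remaining mass according to $\nu$. The resulting $P_{1,0}$ has full support, dominates $\nu/2$, and has $P_{1,0}(\sigma<h_n)\le e^{-n}$.

By P3, for large $n$ and outside a set of prior probability $e^{-n/2}$, the first $n$ atoms have $\sigma\ge h_n$ and leave residual mass at most $\kappa_n$. Apply P1 with $t_n=n\kappa_n^2/4$. The first two conditions of \eqref{three}, with $h=h_n$, then have posterior probability tending to one. So the third has posterior probability tending to zero. If $g_0=f_0$ and $\theta=1$, the first condition implies the third, which proves the last assertion. \qed

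\section*{Proof of Theorem \ref{tNIG}}

Let $S(y)=1+\Phi(-y)$. This is the profile created by one narrow component of $u$. We first show that normal mixtures of bounded total precision cannot approximate it. Let $\mathcal C_\Lambda$ be the set of finite sums $\sum_ja_j\exp(t_jy-p_jy^2/2)$ with $a_j,p_j\ge0$, $t_j\in\R$ and $\sum_jp_j\le\Lambda$.

\begin{lemma}\label{lRigid}
For every $\Lambda$ there is a $W\ge1$ such that each $q\in\mathcal C_\Lambda$ has $|\int_I(q-S)|>1/W$ for some interval $I\subset[-W,W]$.
\end{lemma}

\begin{proof}
Otherwise there are $q_k\in\mathcal C_\Lambda$ with $\int_Iq_k\to\int_IS$ for every bounded interval $I$. Write $q_k(y)=\int e^{ty-py^2/2}\,\nu_k(dp,dt)$, with $\nu_k$ a measure on $[0,\Lambda]\times\R$. Taking $I=\pm[y,y+1]$ shows that $\sup_k\int e^{y|t|}\,d\nu_k<\infty$ for every $y>0$. So a subsequence of $\nu_k$ converges weakly to a measure $\nu$ with all exponential moments, and
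\[
S(z)=\int e^{tz-pz^2/2}\,\nu(dp,dt)
\]
for real $z$. Both sides are entire, so the identity holds for complex $z$.

For each $\epsilon>0$, the measure $\nu_k$ has at most $\Lambda/\epsilon$ support points in the open set $\{p>\epsilon\}$. The same is therefore true of $\nu$. As $v\to\infty$,
\[
|S(iv)|\sim\frac{e^{v^2/2}}{v\sqrt{2\pi}}.
\]
This is unbounded, so $\nu$ charges $\{p>0\}$. The largest value $p^*$ of $p$ on its support is then attained at finitely many atoms. Dominated convergence gives
\[
e^{-p^*v^2/2}S(iv)=\sum_jb_je^{it_jv}+o(1),
\]
where the sum is finite, $b_j>0$, and the $t_j$ are distinct. The right side is bounded. It does not tend to zero, since its mean square is $\sum_jb_j^2$. But the modulus of the left side tends to zero if $p^*\ge1$ and to infinity if $p^*<1$.
\end{proof}

\subsection*{Choice of constants}

Put $h=(\lambda/n)^{1/3}$, so that $nh=\lambda h^{-2}$. We choose $b$, $\Lambda$, $W$ and $\lambda$ in this order.

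On $\{|\mu|\le1,\ h\le\sigma\le2h\}$, the density of $P_{2,0}$ is at least $c\exp(-b_0h^{-2})$, where $b_0$ depends only on the hyperparameters. Constraining the first weight and atom of $P_2$ gives
\begin{equation}\label{ucost}
\Pi(\|u-\phi_{0,h^2}\|_1\le n^{-4})\ge n^{-C}\exp(-b_0h^{-2})
\end{equation}
for large $n$. Set $b=b_0+1$.

Let $\mathcal S_n$ be the event that the first $\lceil h^{-2}\rceil$ atoms of $P_1$ have $\sum_j\sigma_j^{-2}\le\Lambda h^{-2}$ and leave residual mass at most $h^2$. The $\sigma_j^{-2}$ are independent gamma variables. By Chernoff's bound and P3, we can choose $\Lambda$ so that, for all small $h$,
\begin{equation}\label{sieve}
\Pi(\mathcal S_n^c)\le\exp\{-(b+2)h^{-2}\}.
\end{equation}
Take $W$ from Lemma \ref{lRigid}.

For a density $f^*\le4\phi$, let $\Omega_n$ be the event that $|F_n(I)-F^*(I)|\le h/(32W)$ for all intervals $I\subset[-Wh,Wh]$. Under $f^*$, the largest such deviation is $O_p\{(h/n)^{1/2}\}=o_p(h)$, so $\pr(\Omega_n)\to1$. Now suppose $f$ violates the condition
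\begin{equation}\label{local}
|F(I)-F^*(I)|\le h/(16W)\quad\text{for all intervals }I\subset[-Wh,Wh].
\end{equation}
Since $F^*(I)\le4Wh$, the binomial Chernoff bound gives $\pr_f(\Omega_n)\le\exp(-c_Wnh)$, where $c_W>0$ depends only on $W$. Set $\lambda=(b+2)/c_W$.

\subsection*{Construction of $f_0$}

We use a category argument, as in \cite{Fr}. Let $S_0(x)=1+\mathbf 1(x<0)$. Let $\mathcal D$ be the set of densities that are continuous off the origin and satisfy $1/3\le f/(S_0\phi)\le2$. With locally uniform convergence on $\R\setminus\{0\}$, this is a complete metric space, and convergence in it implies $L_1$ convergence. It contains $2S_0\phi/3$.

Call $f^*\in\mathcal D$ \emph{good at $n$} if both of the following hold:
\begin{enumerate}
\item[(a)] With prior probability at least $\exp(-bh^{-2})$, we have $f\ge f^*e^{-(1+x^2)/n}$ and $g\ge\phi e^{-(1+x^2)}/3$ everywhere.
\item[(b)] For some $a\in[1/4,1/2]$, we have $|f^*(hy)/a-S(y)|\le1/(8W^2)$ for $|y|\le W$.
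\end{enumerate}
We claim that each nonempty open set $O\subset\mathcal D$ contains a density that is good at $n$, for all large $n$.

By mixing with $2S_0\phi/3$, we can find $\tilde f\in O$ and a small $\epsilon>0$ with $\tilde f/(S_0\phi)\in[1/3+\epsilon,2-\epsilon]$. For small $\delta$, choose a continuous $q$ with $q/\phi$ in the same interval and
\[
q=\phi\ \text{ if }|x|\le\delta/2,\qquad q=\tilde f/S_0\ \text{ if }\delta\le|x|\le1/\delta,\qquad q=(1/3+\epsilon)\phi\ \text{ if }|x|\ge2/\delta.
\]
Then $\int S_0q\to1$ as $\delta\to0$. The function $q-(1/3+\epsilon)\phi$ is continuous, nonnegative and compactly supported. Convolve it with a narrow normal density, take a Riemann sum, and add back $(1/3+\epsilon)\phi$. This gives a finite positive combination $q^*$ of normal densities with $\sup|q^*-q|/\phi$ as small as we wish.

Put $g^*=q^*/\int q^*$ and $\theta^*=1/\{1+G^*(0)\}$, so that $\theta^*g^*=q^*/\int S_0q^*$. If $\delta$ and the approximation error are small, then $S_0\theta^*g^*\in O$. Also $\theta^*g^*/\phi$ lies in $[1/3+\epsilon/2,2-\epsilon/2]$ everywhere, and in $[0.9,1.1]$ near the origin.

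Let $f^*=T(g^*,\phi_{0,h^2},\theta^*)$. Since $G^*\ge\Phi/3$ and $(1-\theta^*)/G^*(0)=\theta^*$, as $h\to0$ we have
\[
f^*(x)=\theta^*g^*(x)\{S(x/h)+o(1)\}\quad\text{uniformly in }x.
\]
The ratio $S(x/h)/S_0(x)$ lies in $[3/4,3/2]$ and tends to one uniformly outside any neighborhood of the origin. So for large $n$ we have $f^*\in O$, and (b) holds with $a=\theta^*g^*(0)$. For (a), apply Lemma \ref{lLow} with tolerance $n^{-2}$, noting that $\int\phi_{0,h^2}/G^{*2}$ stays bounded. The conditions on $P_1$ and $\theta$ have probability at least $n^{-C}$, and \eqref{ucost} covers the condition on $u$. This proves the claim.

For each $n_0$, the set of members of $\mathcal D$ at $L_1$ distance less than $n^{-2}$ from a density good at some $n\ge n_0$ is therefore open and dense. By Baire's theorem, some $f_0$ lies in all these sets. Let $\mathcal N$ be the infinite set of corresponding $n$.

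\subsection*{The posterior}

For $n\in\mathcal N$, let $f^*$ be good at $n$ with $\|f^*-f_0\|_1<n^{-2}$. We may suppose that the $X$ sample comes from $f^*$, because this changes probabilities by at most $1/n$. By (a) and $g_0\le C\phi$,
\[
\log D\ge-bh^{-2}-O_p(1+m).
\]
This exceeds $-(b+1)h^{-2}$ with probability tending to one, since $m=o(n^{2/3})$. By P1, \eqref{sieve} and the choice of $\lambda$, for any fixed $\eta>0$ the posterior concentrates on the set where $\mathcal S_n$, \eqref{local} and $\|F-F_0\|_\infty\le\eta$ all hold. It remains to show that $\|G-G_0\|_\infty>\eta$ on this set, for a suitable $\eta$ and all large $n$.

Suppose instead that $\|G-G_0\|_\infty\le\eta$. Monotonicity of $r$ gives
\[
\frac{F[d,2d]}{G[d,2d]}\le r(x)\le\frac{F[-2d,-d]}{G[-2d,-d]},\qquad|x|\le d.
\]
Since $r_0$ is continuous, we can choose $d$ and then $\eta$ so that this forces $|r_0(0)/r-1|\le1/(20W^2)$ on $[-d,d]$.

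Let $\tilde g$ be the sum of the first $\lceil h^{-2}\rceil$ terms of $g$, and put $q(y)=r_0(0)\tilde g(hy)/a$. On $\mathcal S_n$ we have $q\in\mathcal C_\Lambda$. For an interval $I\subset[-W,W]$, consider the five numbers
\[
\int_IS,\qquad\frac{F^*(hI)}{ah},\qquad\frac{F(hI)}{ah},\qquad\frac{r_0(0)G(hI)}{ah},\qquad\int_Iq.
\]
The first two successive differences are at most $1/(4W)$, by (b) and \eqref{local}. The third number is thus at most $5W$, so the third difference is at most $1/(4W)$ once $Wh\le d$. The last difference is $O(h)$ on $\mathcal S_n$. For large $n$ this contradicts Lemma \ref{lRigid}.

Finally, if $g_0=f_0$, then $\theta=1$ and $\|F-F_0\|_\infty\le\eta$ together imply $\|G-G_0\|_\infty\le\eta$. This proves the statement about $\theta$. \qed

\section*{Proof of Theorem \ref{tSharp}}

Put $\psi_g=\log(g/f_0)$, so that $s_g=\psi_g'$. By C1, $|\psi_g|$ and $|s_g|$ are bounded by a constant $C_0$, and the $s_g$ are equicontinuous. The proof balances the error of a step function with $k$ steps against the prior cost of those steps, using
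\begin{equation}\label{opt}
\min_{k>0}\Big(\frac{nj^3}{24k^2}+\frac{k\log n}3\Big)=j\,m_n^*,\qquad\text{attained at }k=j\Big(\frac n{4\log n}\Big)^{1/3}.
\end{equation}
The first term comes from the quantization formula of \cite{PD}. The order of $k$ matches the contraction rate for monotone densities in \cite{Sa}. Let $b_n=n^{1/3}(\log n)^{3/5}$, which is $o(m_n^*)$.

\begin{lemma}\label{lBV}
Fix $\eta>0$. With probability tending to one, every function $\chi$ on $[0,1]$ of finite total variation $V(\chi)$ satisfies
\[
\Big|\sum_i\chi(X_i)-n\int\chi f_0\Big|\le\eta n\int\chi^2f_0+\{1+V(\chi)\}b_n.
\]
\end{lemma}

\begin{proof}
Split $[0,1]$ into $k=\lceil n^{1/3}\rceil$ intervals of equal $F_0$-probability. Let $\bar\chi$ be the $F_0$-average of $\chi$ on each cell, and let $Z$ be Pearson's statistic for the cell counts, so that $EZ\le k$. By the Cauchy--Schwarz inequality, the contribution of $\bar\chi$ is at most
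\[
\Big(nZ\int\chi^2f_0\Big)^{1/2}\le\eta n\int\chi^2f_0+\frac Z{4\eta}.
\]
On each cell, $\chi-\bar\chi$ is a signed mixture of indicators of intervals, with total weight at most twice the variation there. Its contribution is thus at most $2V(\chi)\Delta$, where $\Delta$ is the supremum of $n|F_n(I)-F_0(I)|$ over intervals inside a cell. Bernstein's inequality and a union bound over a grid of $n$ quantiles give $\Delta=O_p\{(n\log n/k)^{1/2}\}$. Both $Z$ and $\Delta$ are $o_p(b_n)$.
\end{proof}

\subsection*{The upper bound}

\emph{The likelihood.} Fix $\delta\in(0,1)$ and $A>1$. The event $\{F_n\le AF_0\text{ everywhere}\}$ has probability $1-1/A$ \cite{Da}. On it, $\sum_i\zeta(X_i)\le An\int\zeta f_0$ for every nonnegative non-increasing $\zeta$.

Let $\ell=\log(f/f_0)=\log r+\psi_g$, and let $\chi$ be $\ell$ clipped to $[-2,M]$. Since $\chi(x)-C_0x$ is non-increasing, $V(\chi)\le M+2+2C_0$. Also
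\[
\ell\le\chi+(\log r+C_0-M)_+,
\]
where the last term is non-increasing and at most $(\ell+2C_0-M)_+$. Using Lemma \ref{lBV} and $\int(e^\ell-1)f_0=0$, we get
\[
\sum_i\ell(X_i)\le-n\int\big\{e^\ell-1-\chi-\eta\chi^2-A(\ell+2C_0-M)_+\big\}f_0+Cb_n.
\]
Choose $M$ large and then $\eta$ small. The expression in braces is then at least $(1-\delta/2)(e^\ell-1-\ell)$ where $\ell\ge-2$, and at least $1/2$ elsewhere. So there is a $\tau>0$ such that, with probability at least $1-1/A-o(1)$,
\begin{equation}\label{lik}
\sum_i\ell(X_i)\le-\frac{(1-\delta)n}2\int\min(\ell^2,\tau^2)f_0+Cb_n\quad\text{for all }(g,U,\theta).
\end{equation}

\emph{Outside the identified set.} Let $g$ range over a compact subset of $\mathcal G\setminus\mathcal I$. Then $s_g\le-c$ on some interval of length $c$. On that interval $\ell$ decreases at rate at least $c$, whatever $r$ is. The integral in \eqref{lik} is then bounded below, so uniformly on the compact set,
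\begin{equation}\label{out}
\log M_n(g)/m_n^*\to-\infty\quad\text{in probability}.
\end{equation}

\emph{Step functions.} Let $K$ be as in P3 for the Dirichlet process of C2, with $\kappa=n^{-2}$. Let $r_K$ be the part of $r$ contributed by the first $K$ atoms. It is a step function with at most $K$ jumps, and $\int(r-r_K)g\le n^{-2}$. The map $t\mapsto\min\{(\log t+\psi)^2,\tau^2\}$ is Lipschitz on $[0,\infty)$, uniformly in $|\psi|\le C_0$. So replacing $r$ by $r_K$ changes the integral in \eqref{lik} by $O(n^{-2})$.

Split $[0,1]$ into $L\ge C_0/\tau$ equal blocks. Let $\sigma_l$ and $p_l$ be the minima of $|s_g|$ and $f_0$ on block $l$. By equicontinuity we can fix $L$ so that
\[
j:=L^{-1}\sum_l\sigma_l^{2/3}p_l^{1/3}\ge J(g)-\delta\quad\text{for all }g\in\mathcal G.
\]
The jumps of $r_K$ cut the blocks into at most $K+L$ intervals. On such an interval, of length $d$ and in block $l$, we have $|\log r_K+\psi_g|\ge\sigma_l|x-x_0|$ for some $x_0$ in its closure. Since $\sigma_ld\le\tau$, the interval contributes at least $p_l\sigma_l^2d^3/12$. Convexity of the cube now gives
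\[
\int\min(\ell^2,\tau^2)f_0\ge\frac{j^3}{12(K+L)^2}-O(n^{-2}).
\]

\emph{Summing over $K$.} Suppose $j\ge\delta$. The values $K\le n^{1/3}/\log n$ contribute at most $\exp(-cn^{1/3}\log^2n)$ to $M_n(g)$. For $k>n^{1/3}/\log n$ and large $n$, P3 gives
\[
\Pi(K=k)\le2^{-k}\exp\{-(1-\delta)(k+L)(\log n)/3\}.
\]
By \eqref{lik} and \eqref{opt}, we obtain $\log M_n(g)\le-(1-\delta)j\,m_n^*+Cb_n$. If $j<\delta$, then $J(g)<2\delta$, and \eqref{lik} gives $\log M_n(g)\le Cb_n$. Since $\delta$ and $A$ were arbitrary,
\begin{equation}\label{up}
\log M_n(g)\le-m_n^*\{J(g)-o_p(1)\}\quad\text{uniformly on }\mathcal G.
\end{equation}

\subsection*{The lower bound}

Let $g$ range over a compact subset of $\mathcal I^\circ$, so that $s_g\ge c$. All bounds below are uniform on this set. Let $k$ be the minimizer in \eqref{opt} for $j=J(g)$, rounded up. Choose $0=x_0<\cdots<x_k=1$ to divide the integral $J(g)$ into equal parts. Let $z_i$ be the midpoint of $[x_{i-1},x_i]$ and put $c_i=\exp\{-\psi_g(z_i)\}$. Both $x_i-x_{i-1}$ and $c_i-c_{i+1}$ are of exact order $1/k$.

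Represent the Dirichlet process as $\Gamma/\Gamma[0,1]$, with $\Gamma$ a gamma process. For a small fixed $\epsilon$, let $I_i=(x_i,x_i+\epsilon/k]$ for $1\le i<k$, let $E=\{1\}\cup\bigcup_iI_i$, and put
\[
R(x)=\int_{[x,1]\cap E}\frac{\Gamma(ds)}{G(s)}.
\]
Consider the event
\begin{equation}\label{ev}
\Gamma(E^c)\le n^{-2},\qquad|R(x_i)-c_i|\le\epsilon/k\quad(i=1,\ldots,k).
\end{equation}

\emph{Its probability.} The first condition has probability at least $n^{-C}$ and is independent of the others. We impose those from right to left. The condition on $R(x_k)=\Gamma\{1\}$ has probability at least $c\epsilon/k$. Next,
\[
R(x_i)-R(x_{i+1})=\xi_i\,\Gamma(I_i),
\]
where $\xi_i\in[1,Ck]$ depends only on the normalized restriction of $\Gamma$ to $I_i$. It is therefore independent of $\Gamma(I_i)$.

Condition on $\xi_i$ and on an admissible value of $R(x_{i+1})$. The $i$th condition then holds whenever $\Gamma(I_i)\in[y,(1+c\epsilon)y]$, for some $y\in[c/k^2,C/k]$. The variable $\Gamma(I_i)$ is gamma with shape of order $\epsilon/k$, so its density on this interval is at least $c\epsilon/(ky)$. The conditional probability is thus at least $c\epsilon^2/k$. Altogether, \eqref{ev} has probability at least $\exp\{-k\log k-O(k)\}$.

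\emph{The likelihood on it.} Put $\chi=\log R+\psi_g$. On \eqref{ev} we have $|\chi|\le C/k$ and $V(\chi)\le C$. Outside the intervals $I_i$, whose total length is at most $\epsilon$, we have on the $i$th cell
\[
\chi(x)=s_g(z_i)(x-z_i)+O(\epsilon/k)+o(1/k).
\]
Each cell satisfies $s_g(z_i)^2f_0(z_i)(x_i-x_{i-1})^3=\{1+o(1)\}J(g)^3/k^3$. Hence for large $n$,
\[
\int\chi^2f_0\le(1+C\epsilon)\frac{J(g)^3}{12k^2}.
\]
Also $f/f_0\ge e^\chi/\Gamma[0,1]$, and $\Gamma(E)=\int Rg=\int e^\chi f_0$. Therefore
\[
\log\Gamma[0,1]\le\int\chi f_0+\Big(\frac12+\frac Ck\Big)\int\chi^2f_0+n^{-2}.
\]
Lemma \ref{lBV} with $\eta=\epsilon$ now shows that, with probability tending to one,
\[
\log M_n(g)\ge-(1+C\epsilon)\frac{nJ(g)^3}{24k^2}-k\log k-O(k)-Cb_n.
\]
For large $n$ we have $\log k\le(\log n)/3$, and $\epsilon$ is arbitrary. Together with \eqref{opt} and \eqref{up}, this proves the expansion of $\log M_n$.

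\subsection*{The posterior}

The posterior of $g$ is proportional to its prior times $M_n(g)\prod_j(g/g_0)(Y_j)$. By compactness and the law of large numbers, the logarithm of the product over $j$ equals $-m\KL(g_0,g)+o_p(m+m_n^*)$, uniformly on $\mathcal G$.

Let $\rho<\infty$. Put $\Psi(g)=\rho\KL(g_0,g)+J(g)$, which is continuous, and let $\Psi_*$ be its minimum on $\mathcal I$. Let $O$ be an open neighborhood of the minimizers. For some $\delta>0$, the compact set $\{g\notin O:\Psi(g)\le\Psi_*+2\delta\}$ is disjoint from $\mathcal I$. Use \eqref{out} on this set and \eqref{up} on the rest of $O^c$. The unnormalized posterior mass of $O^c$ is then at most $\exp[-m_n^*\{\Psi_*+2\delta-o_p(1)\}]$.

By C3, there is a closed ball of $\mathcal G$, contained in $\mathcal I^\circ$, on which $\Psi\le\Psi_*+\delta$. It has positive prior probability. So the total mass is at least $\exp[-m_n^*\{\Psi_*+\delta+o_p(1)\}]$, and $\Pi_{n,m}(O^c)\to0$.

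Now let $m/m_n^*\to\infty$, and let $O$ be a neighborhood of $g_0$. Then $\KL(g_0,g)\ge2\delta$ on $O^c$ for some $\delta>0$, while $\KL(g_0,g)\le\delta$ on some closed ball in $\mathcal I^\circ$. The same comparison, on the scale $m$, finishes the proof. \qed

\section*{Proof of Corollary \ref{cSharp}}

Sufficiency in (i) is part of Theorem \ref{tSharp}. For necessity, pass to a subsequence with $m/m_n^*\to\rho<\infty$, and let $g_t\propto g_0^{1-t}g_1^t$. Then $g_t\in\mathcal I$ and $\KL(g_0,g_t)=O(t^2)$. Since $0\le s_{g_1}\le s_{g_0}\le C_0$, concavity gives
\[
J(g_t)\le J(g_0)-\tfrac23C_0^{-1/3}\,t\int(s_{g_0}-s_{g_1})f_0^{1/3}.
\]
The integral is positive, so $g_0$ lies outside the compact set of minimizers. The weak and $C^1$ topologies agree on the compact set $\mathcal G$. Hence some weak neighborhood of $G_0$ has vanishing posterior probability along the subsequence.

Part (ii) holds because $J$ is strictly concave and strictly increasing as a function of $s_g\ge0$, and vanishes only at $g=f_0$. \qed

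\section*{Proof of Proposition \ref{pStable}}

Let $\pi$ be the law of $g$, and let $\pi_v$ be the law of $g[v]$ for a fixed $v$. Appending the letter $w^{\pm1}$ maps words injectively to words and multiplies their probabilities by $e^{-2L(w)}$. Hence
\[
\pi_w\le e^{2L(w)}\pi,\qquad\pi_{1/w}\le e^{2L(w)}\pi.
\]
Applying the map $p\mapsto p[w]$ to the second inequality gives $\pi\le e^{2L(w)}\pi_w$.

The conditional probability of $w$ given $f$ is proportional to $e^{-4L(w)}(d\pi_w/d\pi)(f)$, which lies between $e^{-6L(w)}$ and $e^{-2L(w)}$. The normalizing constant lies between $\sum_we^{-6L(w)}$ and one. The bounds for $\Pi(w\mid g)$ follow in the same way, with the derivative replaced by one. \qed

\section*{Proofs of Theorems \ref{tCons} and \ref{tRate}}

\subsection*{Bounds for reweighted densities}

Let $(a,b,v)$ stand for either $(f,g,1/w)$ or $(g,f,w)$, so that $b=a[v]$. Let $a_0,b_0$ be the corresponding true densities and $v_0=b_0/a_0$. Rescale each $v$ so that $\int a_0v=1$. Then $v$ and $v_0$ take values in $[1/B,B]$.

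Write $\|\cdot\|$ for the $L_2(a_0)$ norm, and $d_K$ for the supremum distance between distribution functions. The constants implied by $\lesssim$ and $\asymp$ depend only on $B$.

For any densities $p$ and $p'$, normalizing $\sqrt{pv}$ and $\sqrt{p'v}$ in $L_2$ shows that
\begin{equation}\label{lip}
H(p[v],p'[v])\le2B^{1/2}H(p,p').
\end{equation}
The same holds for $1/v$. With the bounds on $v$ and $v_0$, this gives
\begin{equation}\label{equiv}
H^2(f_0,g_0[w])\asymp H^2(b_0,a_0[v])\asymp\KL(b_0,a_0[v])\asymp\|v-v_0\|^2.
\end{equation}

Let $v'$ be another such function, or $v_0$. Since $\int a_0(v-v')=0$, the Cauchy--Schwarz inequality gives
\[
\Big|\int p(v-v')\Big|\le H(p,a_0)\{2\|v-v'\|+BH(p,a_0)\}.
\]
Because $v$ and $v'$ are monotone, integration by parts also bounds the left side by $2B\,d_K(p,a_0)$. Thus
\begin{equation}\label{norm}
\Big|\log\frac{\int pv}{\int pv'}\Big|\lesssim\min\big[H(p,a_0)\{\|v-v'\|+H(p,a_0)\},\ d_K(p,a_0)\big].
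\end{equation}

Finally, $\log x\le x-1$ gives
\[
\KL(b_0,p[v_0])\le\int v_0\{a_0\log(a_0/p)-a_0+p\}\le B\,\KL(a_0,p).
\]
Combining this with \eqref{equiv}, \eqref{norm} and $H^2\le\KL$, we obtain
\begin{align}
\KL(b_0,p[v])&=\KL(b_0,p[v_0])+\KL(b_0,a_0[v])+\log\frac{\int pv}{\int pv_0}\notag\\
&\lesssim\KL(a_0,p)+\|v-v_0\|^2.\label{kl}
\end{align}

\subsection*{The density of the larger sample}

Given $p$ and $w$, the empty word gives $g=p$, and the word $(w^{-1})$ gives $f=p$. Use the first when $p_0=g_0$ and the second when $p_0=f_0$. By \eqref{equiv} and \eqref{kl}, the resulting pair satisfies
\begin{equation}\label{joint}
n\KL(f_0,f)+m\KL(g_0,g)\lesssim N\{\KL(p_0,p)+H^2(f_0,g_0[w])\}.
\end{equation}
From now on, $a$ is the density of the larger sample.

Under the conditions of Theorem \ref{tCons}, the expression in braces can be made arbitrarily small on a set of positive prior probability. By P2, $\log D\ge-o_p(N)$. Then P1 shows that $d_K(a,a_0)\to0$ in posterior probability.

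For Theorem \ref{tRate}, put $e_N=\epsilon_N+\delta_N$, and note that $Ne_N^2\ge1$. Choose $w$ attaining $\delta_N$, and $p$ attaining $\epsilon_N^2$ to within $\delta_N^2$. This gives an atom of the prior with mass at least $\exp(-CNe_N^2)$, at which \eqref{joint} is at most $CNe_N^2$. By P2, $D\ge\exp(-M_1Ne_N^2)$ with probability at least $1-\eta$, for a constant $M_1$.

The square roots of the prior probabilities of the triples $(p,t,w)$ are summable, because $\sum_te^{-L(t)}\le2$. Therefore
\[
E\Big(\int_{H(a,a_0)>s}\mathcal L\,d\Pi\Big)^{1/2}\le\sum_{H(a,a_0)>s}\Pi(p,t,w)^{1/2}E\mathcal L^{1/2}\le Ce^{-Ns^2/2}.
\]
By Markov's inequality, there is a constant $M_2$ such that
\begin{equation}\label{big}
E\,\Pi_{n,m}\{H(a,a_0)>M_2e_N\}\le2\eta.
\end{equation}

\subsection*{The ratio}

Let $Z_1,\ldots,Z_k$ be the smaller sample, and put $\ell(v)=\sum_j\log(v/v_0)(Z_j)$. Condition on $a$ and on both samples. All factors of the likelihood in which $a$ is evaluated at an observation cancel, so $w$ has probability proportional to
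\[
\Pi(w\mid a)\,e^{\ell(v)}\Big(\int av\Big)^{-k}.
\]
By \eqref{equiv}, $Ee^{\ell(v)/2}\le\exp(-c_1k\|v-v_0\|^2)$ for some $c_1>0$. Hence
\[
\Xi=\sum_w\exp\{-L(w)+\ell(v)/2+c_1k\|v-v_0\|^2\}
\]
has mean at most one. Let $w^*$ attain $\delta_k$, and let $v^*$ correspond to it. By Proposition \ref{pStable}, the conditional posterior probability that $\|v-v_0\|>s$ is at most
\begin{equation}\label{cond}
C\,\Xi^2e^{6L(w^*)-\ell(v^*)}\sup_{\|v-v_0\|>s}\exp\Big\{-2c_1k\|v-v_0\|^2+k\Big|\log\frac{\int av}{\int av^*}\Big|\Big\}.
\end{equation}

The factor before the supremum does not involve $a$. We have $1\le L(w^*)\le k\delta_k^2$ and $\|v^*-v_0\|\lesssim\delta_k$. As in P2, it follows that $E\{-\ell(v^*)\}_+\lesssim k\delta_k^2$. So with probability at least $1-\eta$, this factor is at most $\exp(M_3k\delta_k^2)$, for a constant $M_3$.

For Theorem \ref{tCons}, fix $s>0$. By the second bound in \eqref{norm}, the logarithm of \eqref{cond} is at most
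\[
k\{M_3\delta_k^2-2c_1s^2+Cd_K(a,a_0)\}.
\]
Hence $\|v-v_0\|\to0$ in posterior probability. Integration by parts gives $d_K(b,b_0)\lesssim d_K(a,a_0)+\|v-v_0\|$, which proves Theorem \ref{tCons}.

For Theorem \ref{tRate}, suppose $H(a,a_0)\le M_2e_N$, and take $s=M_4(e_N+\delta_k)$. If $M_4$ is large, the first bound in \eqref{norm} shows that the supremum in \eqref{cond} is at most $\exp(-c_1ks^2)$, and that \eqref{cond} is at most $\eta$. By \eqref{lip} and \eqref{equiv},
\[
H(b,b_0)\lesssim H(a,a_0)+\|v-v_0\|.
\]
Together with \eqref{big} and $\delta_N\le\delta_k$, this proves Theorem \ref{tRate} with $4\eta$ in place of $\eta$. None of the constants depends on $n$, $m$ or the truth. \qed

\section*{Proof of Corollary \ref{cRate}}

\subsection*{The upper bound}

We use two standard entropy bounds \cite[Theorems 2.7.1 and 2.7.5]{VW}. A ball of $C^\beta[0,1]$ has $\epsilon$-nets in the supremum norm with log-cardinality $O(\epsilon^{-1/\beta})$, with constants locally uniform in $\beta$. The monotone functions from $[0,1]$ to $[1,B]$ have $\epsilon$-nets in $L_2$ with log-cardinality $O(1/\epsilon)$.

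For positive integers $i$, $j$ and $l$, take a minimal $2^{-j}$-net of the log densities with $C^{i/j}$ norm at most $l$. Give each member the length
\[
L=\log(\text{cardinality of the net})+2\log(ijl)+5.
\]
If a function occurs in several nets, keep its smallest length. Let $\pi_0(p)\propto e^{-2L(p)}$.

Construct $\mathcal W$ in the same way from the non-increasing $w:[0,1]\to[1,B]$ for which $\log w$ has $C^{i/j}$ norm at most $l$. Add minimal $2^{-j}$-nets in $L_2$ of all non-increasing $w:[0,1]\to[1,B]$, computing their lengths with $i=l=1$. Both summability conditions then hold.

Given $\beta$, take $i=\lfloor\beta j\rfloor$ and $l$ a sufficiently large constant. The corresponding net has log-cardinality $O(2^{j^2/i})=O(2^{j/\beta})$. Since $\KL(p_0,p)\le C\|\log(p_0/p)\|_\infty^2$ when this norm is at most one,
\[
\epsilon_N^2\le C\min_j\big(4^{-j}+2^{j/\beta}/N\big)\le CN^{-2\beta/(2\beta+1)}.
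\]
The same argument applied to $r_0/\inf r_0$ gives $\delta_k^2\le Ck^{-2\gamma/(2\gamma+1)}$. For $\gamma=1$ it uses the $L_2$ nets and the bound $g_0\le Be^R$. Theorem \ref{tRate} now gives the stated rates.

\subsection*{The lower bound}

We treat $g$; the case of $f$ is symmetric. The pairs with $f_0=g_0$ form a one-sample problem with at most $2N$ observations, for which the minimax rate is $N^{-\beta/(2\beta+1)}$.

Next let $f_0=1$, so that the $X$ sample is uninformative. Let $\zeta$ be a nonzero smooth function with integral zero, supported in $(0,1)$, and take
\[
g_0(x)=1+c(x-1/2)+c'K^{-\gamma}\sum_{j=0}^{K-1}\pm\zeta(Kx-j),\qquad K=\lceil m^{1/(2\gamma+1)}\rceil.
\]
If $c$ and $c'/c$ are small, these densities are increasing, because $\gamma\ge1$, and all the pairs lie in $\mathcal F(\beta,\gamma,R)$. Two of them that differ in one sign have squared Hellinger distance of order $K^{-2\gamma-1}\asymp1/m$. Assouad's lemma \cite[Chapter 2]{Ts} gives the lower bound $m^{-\gamma/(2\gamma+1)}$. The larger of the two lower bounds is at least half their sum. \qed

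\end{document}
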